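# Linear Coding for AWGN Channels with Noisy Feedback under Peak Power Constraints: The Exact Optimum for Output Feedback and the Second-Order Term for Coded Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the transmission of a Gaussian message over $N$ uses of an additive white Gaussian noise (AWGN) channel with an AWGN feedback link. The expected power of every symbol is bounded, which is called a peak power constraint. For uncoded output feedback, Mishra, Vasal and Kim found the best sequential linear scheme. We prove that, for every $N$ and every power profile, a sequential scheme is optimal among all linear schemes, and even among arbitrary encoders with an affine decoder. We then let the receiver encode its feedback linearly. For fixed per-symbol signal-to-noise ratios $S$ and $R$ on the two links, we show that the largest received SNR of a linear scheme is
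$$N(S+R)-\Gamma\ln N+O(\ln\ln N),$$
where $\Gamma>0$ is an explicit function of $R/S$. This identifies the second-order correction to the Elias–Butman bound under peak power constraints. Finally, for noisy output feedback with equal peak powers, we show that a nonlinear scheme beats every linear scheme at every positive SNR and every $N\ge2$.

## I. Introduction

Feedback does not increase the capacity of a memoryless channel [1], but it can greatly improve performance over a few channel uses. For the AWGN channel with noiseless feedback, the linear schemes of Elias [2] and of Schalkwijk and Kailath [3] make the mean squared error (MSE) decay exponentially.

Noise in the feedback link makes even the linear design problem nonconvex. Chance and Love [4] constructed a linear scheme for noisy output feedback. Mishra, Vasal and Kim [5] introduced sequential linear schemes, whose encoder keeps a scalar state, and optimized them by dynamic programming. Their main theorem gives the best sequential scheme under a peak power constraint. It leaves open whether other linear schemes do better.

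The receiver may also encode what it sends back. Elias [6] and Butman [7] showed that the received SNR of a linear scheme is then at most the sum of the SNRs of all forward and feedback transmissions. Recently, Nam, Jang, Tripathi and Love [8] treated both kinds of feedback under *total* power constraints. They found the optimal linear scheme for output feedback, and they came within a constant of the Elias–Butman bound for coded feedback. Their proof of the latter spends the feedback energy in a single transmission, which a peak constraint forbids.

In this paper, we treat the peak power constraint of [5] over the full linear class. Our contributions are as follows.

- For output feedback, we find the minimum MSE over all encoders with an affine decoder, for every blocklength and power profile. A sequential linear scheme attains it. In particular, the scheme of [5] is optimal among all linear schemes (Section III).
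- For linearly coded feedback with fixed per-symbol SNRs, we show that the gap to the Elias–Butman bound is $\Gamma\ln N+O(\ln\ln N)$, with $\Gamma$ explicit. This is our main result (Section IV). The converse covers all linear schemes, including time-varying ones with unlimited memory (Section V). The matching scheme is explicit (Section VI).
- For noisy output feedback, equal peak powers and $N\ge2$, we show that linear schemes are never optimal among all schemes (Section VII).

## II. Problem setup and prior work

The message is $w\sim\mathcal N(0,1)$. In round $t=1,\dots,N$, the transmitter sends $x_t$, a function of $w$ and $\tilde y_1,\dots,\tilde y_{t-1}$. The receiver observes
$$y_t=x_t+n_t,\qquad n_t\sim\mathcal N(0,1).$$
We consider two feedback models.

- **Output feedback:** $\tilde y_t=y_t+\tilde n_t$, with $\tilde n_t\sim\mathcal N(0,\beta)$. The constraint is $\mathsf E[x_t^2]\le S_t$ for each $t$.
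- **Coded feedback:** $\tilde y_t=\tilde x_t+\tilde n_t$, where $\tilde x_t$ is a function of $y_1,\dots,y_t$ and $\tilde n_t\sim\mathcal N(0,1)$. The constraints are $\mathsf E[x_t^2]\le S$ and $\mathsf E[\tilde x_t^2]\le R$ for each $t$.

The message and all noises are independent. The variance normalizations lose no generality. In the notation of [5], $N=T+1$, $S=P/\sigma_f^2$ and $\beta=\sigma_b^2/\sigma_f^2$. The receiver estimates $w$ from $y_1,\dots,y_N$, and the *received SNR* is $1/\mathrm{MSE}-1$.

**Definition 1 (Linear schemes).** A scheme is linear if $x_t=g_tw+\sum_{s<t}F_{ts}\tilde y_s$ and, for coded feedback, $\tilde x_t=\sum_{s\le t}G_{ts}y_s$. The coefficients are arbitrary real constants.

The optimal decoder of a linear scheme is linear. Its received SNR is the largest ratio of signal power to noise power among linear combinations of $y_1,\dots,y_N$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the trace norm, and $s_{\min}$ for the least singular value.

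### A. Prior work on output feedback

In a sequential scheme [5], $x_{t+1}$ is a linear combination of $x_t$ and $\tilde y_t$. Lemma 2 and Theorem 3 of [5] give the best such scheme for $S_t\equiv S$. Under a total power constraint, the geometric Toeplitz structure proposed in [4] (see also [9]) is optimal among linear schemes [8, Theorem 3].

### B. Prior work on coded feedback

In our notation, the Elias–Butman bound is
$$\mathrm{SNR}\le N(S+R).\tag{1}$$
Elias [6] solved the case of two forward transmissions. Under total power constraints, the gap in (1) can be kept bounded [8, proof of Theorem 4]. We know of no earlier determination of its order under peak constraints.

## III. Optimal linear schemes for output feedback

In this section, we fix the decoder first, as in the alternating optimization of [4]. The remaining problem has a scalar state and can be solved over all encoders. Define $J_{N+1}=1$ and
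$$\omega_t=\frac{1+\beta J_{t+1}}{1+\beta},\qquad J_t=J_{t+1}\Big(1+\frac{S_t}{\omega_t}\Big).\tag{2}$$

**Theorem 1 (Optimality of sequential schemes).** Consider output feedback with $\beta\ge0$ and $S_1,\dots,S_N>0$. Every scheme with measurable encoders and an affine decoder satisfies $\mathrm{MSE}\ge1/J_1$. Equality is attained by the sequential linear scheme
$$x_1=\sqrt{S_1}\,w,\qquad x_{t+1}=\gamma_{t+1}\Big(x_t-\frac{S_t}{1+S_t+\beta J_{t+1}}\,\tilde y_t\Big),\tag{3}$$
where $\gamma_{t+1}>0$ is chosen so that $\mathsf E[x_{t+1}^2]=S_{t+1}$.

*Proof.* Let $\bar n_t=(n_t+\tilde n_t)/(1+\beta)$. The variables $\bar n_t$ and $n_t-\bar n_t$ are independent, with variances $1/(1+\beta)$ and $\beta/(1+\beta)$. By induction, $x_t$ is a function of $w,\bar n_1,\dots,\bar n_{t-1}$.

For a decoder $\hat w=q_0+\sum_tq_ty_t$, put
$$u_1=w-q_0,\qquad u_{t+1}=u_t-q_t(x_t+\bar n_t),\qquad\sigma_t^2=\mathsf E[u_t^2].$$
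Independence gives
$$\mathrm{MSE}=\sigma_{N+1}^2+\frac{\beta}{1+\beta}\sum_{t=1}^Nq_t^2,\qquad\sigma_{t+1}^2=\mathsf E[(u_t-q_tx_t)^2]+\frac{q_t^2}{1+\beta}.$$
The triangle and Cauchy–Schwarz inequalities give
$$\sigma_t^2\le\Big(\sqrt{\mathsf E[(u_t-q_tx_t)^2]}+|q_t|\sqrt{S_t}\Big)^2\le\Big(1+\frac{S_t}{\omega_t}\Big)\Big(\mathsf E[(u_t-q_tx_t)^2]+\omega_tq_t^2\Big).$$
Dividing by $J_t$, we obtain
$$\frac{\sigma_t^2}{J_t}\le\frac{\sigma_{t+1}^2}{J_{t+1}}+\frac{\beta}{1+\beta}q_t^2 .$$
Summing over $t$ yields $\mathrm{MSE}\ge\sigma_1^2/J_1\ge1/J_1$.

Every step is an equality if $q_0=0$, $x_t=\sqrt{S_t}\,u_t/\sigma_t$ and $q_t=\sigma_t\sqrt{S_t}/(S_t+\omega_t)$. Since $\bar n_t=(\tilde y_t-x_t)/(1+\beta)$, these choices give
$$u_{t+1}=\frac{q_t}{(1+\beta)S_t}\big[(1+S_t+\beta J_{t+1})x_t-S_t\tilde y_t\big],$$
which is (3). ∎

For $S_t\equiv S$, the substitution $J_{N-n}=1+S+1/K_n$ turns (2) into the recursion for $K_n$ in [5, Lemma 2]. Up to the indexing of rounds, (3) is the encoder found there.

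**Corollary 1 (Second-order term for output feedback).** For fixed $\beta>0$ and $S_t\equiv S>0$, the largest received SNR of a linear scheme is
$$NS\Big(1+\frac1\beta\Big)-\frac{\ln N}{\beta}+O(1).$$

*Proof.* Rearranging (2) and summing gives
$$(1+\beta)\sum_tS_t=\beta(J_1-1)+\sum_t\Big(\frac{J_t}{J_{t+1}}-1\Big).\tag{4}$$
By (2), $S\le J_t-J_{t+1}\le S(1+1/\beta)$. Hence the terms of the last sum have a bounded sum of squares, and that sum equals $\ln J_1+O(1)=\ln N+O(1)$. ∎

Applying the arithmetic–geometric mean inequality to (4) also recovers the total power optimum of [8]. It is $\mathrm{MSE}=1/J$, where $\beta(J-1)+N(J^{1/N}-1)=(1+\beta)NS$.

## IV. Linear schemes with coded feedback

We now let the receiver encode its feedback. We state the main theorem and then introduce the tools common to both halves of its proof. In Sections IV–VI and Appendices A–D, constants depend only on $S$ and $R$.

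### A. The second-order term

Let $\theta=2\arctan\sqrt{R/S}\in(0,\pi)$. Define $\kappa>0$ and $\Gamma>0$ by
$$\frac1{2\pi}\int_0^\pi\frac{\operatorname{arsinh}(\kappa\sin s)}{\sin s}\,ds=\theta,\qquad\Gamma=\frac1{4\pi}\int_0^\pi\frac{\sqrt{1+\kappa^2\sin^2s}-1}{\sin^2s}\,ds.\tag{5}$$
The first integral increases from $0$ to $\infty$ with $\kappa$, so $\kappa$ is unique.

**Theorem 2 (Second-order term for coded feedback).** Fix $S,R>0$. Let $\mathrm{SNR}_N^\star$ be the supremum of the received SNR over linear schemes with coded feedback and peak constraints $S$ and $R$. There is a constant $C$ such that, for all $N\ge3$,
$$N(S+R)-\Gamma\ln N-C\;\le\;\mathrm{SNR}^\star_N\;\le\;N(S+R)-\Gamma\ln N+4\Gamma\ln\ln N+C.$$

### B. Interpretation

Peak constraints cost $\Gamma\ln N+O(\ln\ln N)$ in received SNR relative to total constraints, for which the gap in (1) is bounded. The constant $\Gamma$ increases with $R/S$. It is asymptotic to $2R/S$ as $R/S\to0$, and it stays bounded as $R/S\to\infty$ because $\theta<\pi$. Numerically, $\Gamma\approx1.6$ when $R=S$.

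The output feedback scheme (3) uses the feedback link at SNR $R=(1+S)/\beta$. By Corollary 1 and Theorem 2, coding the feedback adds $N/\beta+O(\ln N)$ to the received SNR with the same power limits on every symbol.

### C. Linear schemes as triangular involutions

Number the channel uses $i=1,\dots,2N$ in time order, so that odd indices are forward uses. Let $\mathbf n$ collect the noises. Let $P_i=S$ for odd $i$ and $P_i=R$ for even $i$. In any even dimension, write
$$D=\operatorname{diag}(1,-1,\dots,1,-1),\qquad\xi^0=(\sqrt S,\sqrt R,\dots,\sqrt S,\sqrt R)^{\mathsf T}.$$

**Definition 2 (Admissible matrices).** A real matrix $Z$ of even order is admissible if it is lower triangular, has the same diagonal as $D$, and satisfies $Z^2=I$. Its *noise energy* is $\ell(Z)=\frac14\|Z-D\|_F^2$.

**Lemma 1 (Representation).** Linear schemes correspond bijectively to pairs $(Z,\xi)$, where $Z$ is admissible of order $2N$ and $Z\xi=\xi$. Under this correspondence:

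(a) The vector of channel inputs is $\xi w+\frac12(Z-D)D\mathbf n$.

(b) The linear combinations of $y_1,\dots,y_N$ are exactly the variables $(\eta^{\mathsf T}\xi)w+\eta^{\mathsf T}D\mathbf n$ with $Z^{\mathsf T}\eta=\eta$.

*Proof.* See Appendix A. ∎

We use the following orthonormal basis in each round:
$$e=(\cos\tfrac\theta2,\ \sin\tfrac\theta2)^{\mathsf T},\qquad e'=(\sin\tfrac\theta2,\ -\cos\tfrac\theta2)^{\mathsf T}.$$
Then $\xi^0=\sqrt{S+R}\,\mathbf 1\otimes e$, and
$$\operatorname{diag}(1,-1)=\cos\theta\,(ee^{\mathsf T}-e'e'^{\mathsf T})+\sin\theta\,(e'e^{\mathsf T}+ee'^{\mathsf T}).\tag{6}$$

### D. The extremal functions

One pair of analytic functions certifies the converse and defines the scheme.

**Lemma 2 (Extremal functions).** There are functions $a,b$, analytic near the closed unit disc and real on the real axis, and a real function $h$, harmonic near the closed unit disc, with the following properties.

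(a) We have $a(z)^2+zb(z)^2=1$, $a(0)=1$, $a(1)=\cos\theta$ and $b(1)=\sin\theta$. Moreover, $b(0)>0$ and $b$ has no zero in the closed disc.

(b) Put $\chi=-\bar b/(zb)$ and $Y=\kappa(z-1)/(2zb)$. On the unit circle,
$$|\chi|=1,\qquad\chi(a^2-1)=|b|^2,\qquad|a|^2+|b|^2=1+2h,\qquad\bar a+\chi a=Y.$$

(c) For $\frac12\le\rho\le1$, we have $h(\rho)=\Gamma\ln(1/\rho)+O((1-\rho)^2)$.

*Proof.* See Appendix B. ∎

To pass from scalars to matrices, we use a device from Nelson's proof of von Neumann's inequality [10].

**Lemma 3 (Averaging).** If $B$ is a real square matrix with $\|B\|\le1$, there is a random unitary matrix $U$ with $\mathsf E[f(U)]=f(B)$ for every $f$ analytic near the closed unit disc.

*Proof.* In a singular value decomposition of $B$, replace each singular value $s<1$ by $(s+\alpha)/(1+s\alpha)$, and call the result $U(\alpha)$. This matrix is analytic in $\alpha$, contractive for $|\alpha|\le1$, and unitary for $|\alpha|=1$. Also $U(0)=B$. Take $\alpha$ uniform on the circle and apply the mean value property. ∎

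It follows that $\|f(B)\|\le\max_{|z|=1}|f(z)|$. Since $h$ is the real part of an analytic function, it also follows that
$$\mathsf E[\operatorname{tr}h(U)]=\sum_{\lambda}h(\lambda),\tag{7}$$
where $\lambda$ runs over the eigenvalues of $B$ with multiplicity.

## V. Converse

We first prove a resolvent bound for triangular matrices. We then apply it to the first and the last half of a transmission. For a real $m\times m$ matrix $A$, define
$$\Phi(A)=\tfrac12\big(\|A\|_F^2+\|I-A^2\|_*-m\big).$$
This is nonnegative because $\|I-A^2\|_*\ge m-\operatorname{tr}A^2\ge m-\|A\|_F^2$.

The next lemma is in the spirit of Carleman's resolvent inequality [11]. Costs that mix a squared 2-norm with a 1-norm also appear, for time-invariant filters, in [12].

**Lemma 4 (Resolvent bound).** Let $A$ be real and lower triangular, with every diagonal entry equal to $\cos\theta$. If $s_{\min}(I-A)\le\epsilon$, then
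$$\Phi(A)\ge\Gamma\ln(1/\epsilon)-c_0,\qquad c_0=\frac{\kappa}{2b(0)}.$$

*Proof.* We may assume $\epsilon<1$. Choose a unit vector $f$ with $\|(I-A)f\|\le\epsilon$.

*Step 1: a linear lower bound.* Let $U$ be any unitary matrix, and put $Q=A-a(U)$. The matrix $\chi(U)$ is unitary and commutes with $a(U)$. Hence, by Lemma 2(b),
$$\begin{aligned}2\Phi(A)+m&\ge\|A\|_F^2+\operatorname{Re}\operatorname{tr}\big[\chi(U)(A^2-I)\big]\\&=m+2\operatorname{tr}h(U)+2\operatorname{Re}\operatorname{tr}[Y(U)Q]+\|Q\|_F^2+\operatorname{Re}\operatorname{tr}[\chi(U)Q^2].\end{aligned}$$
The last two terms have a nonnegative sum, by Cauchy–Schwarz. Therefore
$$\Phi(A)\ge\operatorname{tr}h(U)+\operatorname{Re}\operatorname{tr}\big[Y(U)(A-a(U))\big].\tag{8}$$

*Step 2: averaging.* By Cholesky factorization in reverse order, there is a lower triangular $B$ with positive diagonal $\rho_1,\dots,\rho_m$ such that
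$$B^{\mathsf T}B=I-(1-\epsilon^2)ff^{\mathsf T}.$$
Thus $\|B\|\le1$ and $\|B^{-1}\|=1/\epsilon$. The trailing principal minors give $\prod_{s\ge t}\rho_s^2=1-(1-\epsilon^2)\sum_{s\ge t}f_s^2$. Hence
$$\prod_t\rho_t=\epsilon,\qquad0\le1-\rho_t^2\le f_t^2/\epsilon^2.\tag{9}$$

Take $U$ from Lemma 3. Both $Y+c_0/z$ and $Y(1-a)$ are analytic near the closed disc, and $\mathsf E[U^{-1}]=B^{\mathsf T}$. Writing $A-a(U)=(A-I)+(I-a(U))$, we obtain
$$\mathsf E\big[Y(U)(A-a(U))\big]=Y(B)(A-a(B))+c_0(B^{-1}-B^{\mathsf T})(A-I).$$
Now $B^{-1}-B^{\mathsf T}=(1-\epsilon^2)ff^{\mathsf T}B^{-1}$. So the trace of the last term has modulus at most $c_0\|B^{-1}\|\,\|(A-I)f\|\le c_0$. The first term is lower triangular. Averaging (8) and using (7) gives
$$\Phi(A)\ge\sum_t\big[h(\rho_t)+Y(\rho_t)(\cos\theta-a(\rho_t))\big]-c_0.\tag{10}$$
Since $Y(1)=0$ and $a(1)=\cos\theta$, each summand equals $\Gamma\ln(1/\rho_t)+O((1-\rho_t)^2)$ when $\rho_t\ge\frac12$.

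*Step 3: refinement.* Let $u=\mathbf 1/\sqrt k\in\mathbb R^k$. Apply (10) to
$$A_k=\cos\theta\,I+(A-\cos\theta\,I)\otimes uu^{\mathsf T},\qquad f_k=f\otimes u.$$
The matrix $A_k$ is lower triangular with diagonal $\cos\theta$, and $\|(I-A_k)f_k\|\le\epsilon$. It is orthogonally similar to $A\oplus\cos\theta\,I$, so $\Phi(A_k)=\Phi(A)$.

By (9), $\max_t(1-\rho_t)\to0$ as $k\to\infty$, while $\sum_t(1-\rho_t)\le\sum_t\ln(1/\rho_t)=\ln(1/\epsilon)$. The total error in (10) therefore tends to zero. ∎

**Lemma 5 (Cost of a fixed vector).** Let $Z$ be admissible of order $2m$, and let $L\ge1$. Suppose that $\ell(Z)\le L$, $Z\xi=\xi$ and $\|\xi-\xi^0\|^2\le2L$. Then
$$\ell(Z)\ge\tfrac12\Gamma\ln m-2\Gamma\ln L-O(1).$$

*Proof.* See Appendix C. ∎

*Proof of the upper bound in Theorem 2.* Take a feasible scheme $(Z,\xi)$. Conjugating $Z$ by a diagonal sign matrix, and changing the signs of $\xi$ accordingly, we may assume $\xi_i\ge0$. By Lemma 1(a), the power constraints read
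$$P_i-\xi_i^2\ge\tfrac14\sum_{j<i}Z_{ij}^2.$$
By Lemma 1(b), $\mathrm{SNR}=\|\eta\|^2$, where $\eta$ is the orthogonal projection of $\xi$ onto $\ker(Z^{\mathsf T}-I)$. The gap to (1) is therefore
$$\Delta:=N(S+R)-\mathrm{SNR}=\sum_i(P_i-\xi_i^2)+\|\xi-\eta\|^2.$$
Since $(\sqrt{P_i}-\xi_i)^2\le P_i-\xi_i^2$, we obtain
$$\ell(Z)\le\Delta,\qquad\|\xi-\xi^0\|^2\le\Delta,\qquad\|\eta-\xi^0\|^2\le2\Delta.$$

Put $L=\max\{1,\Gamma\ln N\}$ and $m=\lfloor(N-1)/2\rfloor$. If $\Delta>L$, there is nothing to prove. Otherwise we apply Lemma 5 to two disjoint principal blocks of $Z$.

The block on indices $1,\dots,2m$ is admissible and fixes the corresponding part of $\xi$.

The last equation of $Z^{\mathsf T}\eta=\eta$ gives $\eta_{2N}=0$. Hence the transpose of the block on indices $2N-2m,\dots,2N-1$ fixes the corresponding part of $\eta$. With the indices in reverse order, this transpose is admissible, and the corresponding part of $\xi^0$ again reads $\sqrt S,\sqrt R,\dots$.

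Adding the two bounds gives
$$\Delta\ge\ell(Z)\ge\Gamma\ln m-4\Gamma\ln L-O(1)\ge\Gamma\ln N-4\Gamma\ln\ln N-O(1).\qquad∎$$

## VI. A matching linear scheme

We build the scheme by applying $a$ and $b$ to a causal averaging operator. Let $B_1$ be the $N\times N$ matrix
$$(B_1x)_t=\sqrt{\frac t{t+1}}\Big(x_t-\frac1t\sum_{s<t}x_s\Big).$$
Let $B_2$ be $B_1^{\mathsf T}$ with the order of both rows and columns reversed. Both matrices are lower triangular. Define
$$\Omega=B_1\otimes e'e^{\mathsf T}+B_2\otimes ee'^{\mathsf T},\qquad\Sigma=I\otimes(ee^{\mathsf T}-e'e'^{\mathsf T}),$$
$$Z_0=a(\Omega^2)\Sigma+\Omega\,b(\Omega^2).\tag{11}$$
Put $\delta_t=1/t+1/(N+1-t)$, so that $\sum_t\delta_t^2=O(1)$.

**Lemma 6 (Properties of the construction).** There is a block diagonal matrix $V$ of $2\times2$ rotations such that $Z=V^{\mathsf T}Z_0V$ is admissible and the following hold.

(a) $\ell(Z)\le\Gamma\ln N+O(1)$.

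(b) Each row and each column of $Z-D$ in round $t$ has squared norm $O(\delta_t)$.

(c) $\|(Z-I)\xi^0\|+\|(Z^{\mathsf T}-I)\xi^0\|=O(1)$.

*Proof.* See Appendix D. ∎

*Proof of the lower bound in Theorem 2.* Put $\xi=\frac12(I+Z)\xi^0$ and $\eta=\frac12(I+Z^{\mathsf T})\xi^0$. Then $Z\xi=\xi$ and $Z^{\mathsf T}\eta=\eta$. Both vectors are within distance $O(1)$ of $\xi^0$.

The scheme $(Z,\xi)$ may violate the peak constraints, so we rescale each channel use. Let $K_{ij}=\frac14Z_{ij}^2$ for $j<i$, and $K_{ij}=0$ otherwise. Define positive numbers $\nu_i$ recursively by
$$P_i\nu_i=\xi_i^2+\frac1N+\sum_{j<i}K_{ij}\nu_j.\tag{12}$$
On use $i$, the sender divides its symbol by $\sqrt{\nu_i}$, and the recipient multiplies the output by $\sqrt{\nu_i}$. This simulates $(Z,\xi)$ with noise variances $\nu_i$. By Lemma 1(a) and (12), the power actually sent is at most $P_i$.

Let $r_i$ and $c_j$ be the row and column sums of $K$. By Lemma 6(b), $\|r\|+\|c\|=O(1)$. Equation (12) gives
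$$\nu_i\le O(1)+\frac{r_i}{P_i}\max_{j<i}\nu_j.$$
The ratio $r_i/P_i$ is bounded, and it exceeds $\frac12$ for only $O(1)$ indices. Hence $\max_i\nu_i=O(1)$. Using (12) again gives $\|\nu-\mathbf 1\|=O(1)$.

By Lemma 1(b) and (12),
$$\begin{aligned}\mathrm{SNR}&\ge\frac{(\eta^{\mathsf T}\xi)^2}{\sum_i\eta_i^2\nu_i}\ge2\eta^{\mathsf T}\xi-\sum_i\eta_i^2\nu_i\\&=\sum_iP_i-\sum_i\frac{(P_i-\eta_i\xi_i)^2}{P_i}-\sum_i\frac{\eta_i^2}{NP_i}-\sum_{i,j}\frac{\eta_i^2}{P_i}K_{ij}\nu_j.\end{aligned}$$
The second and third sums are $O(1)$. The last sum differs from $\sum_{i,j}K_{ij}=\ell(Z)$ by at most
$$\Big(\max_j\nu_j\Big)\sum_i\Big|\frac{\eta_i^2}{P_i}-1\Big|\,r_i+\sum_j|\nu_j-1|\,c_j,$$
which is $O(1)$ by Cauchy–Schwarz. Lemma 6(a) completes the proof. ∎

## VII. Nonlinear schemes

We return to output feedback. Nonlinear modulation is classically known to beat linear modulation at high SNR [13]. We show that the restriction on the decoder in Theorem 1 is needed at every SNR.

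**Theorem 3 (Linear schemes are not optimal).** Consider output feedback with $\beta>0$, $N\ge2$ and $S_t\equiv S>0$. Some scheme that meets the peak constraints has $\mathrm{MSE}<1/J_1$.

*Proof.* See Appendix E. ∎

The scheme signals a rare range of large messages with one strong pulse. The gain we prove is strictly positive but may be very small.

## VIII. Conclusion

Under peak power constraints, sequential schemes solve the linear coding problem for noisy output feedback exactly. For linearly coded feedback with fixed per-symbol SNRs, the Elias–Butman bound is tight to first order, and the second-order term is $-\Gamma\ln N$ with $\Gamma$ given by (5).

We have not determined the exact optimum for coded feedback at finite $N$, or whether the $\ln\ln N$ term in Theorem 2 can be removed. The best nonlinear scheme also remains unknown.

## Appendix

### A. Proof of Lemma 1

Stack all inputs into $\mathbf x$ and all outputs into $\mathbf y=\mathbf x+\mathbf n$. A linear scheme is an equation $\mathbf x=gw+\Lambda\mathbf y$, where $\Lambda$ is strictly lower triangular, $D\Lambda D=-\Lambda$ and $Dg=g$. Put
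$$H=(I-\Lambda)^{-1},\qquad Z=(2H-I)D,\qquad\xi=Hg.$$
The map $\Lambda\mapsto Z$ is a bijection from strictly lower triangular matrices onto lower triangular matrices with diagonal $D$.

The condition $D\Lambda D=-\Lambda$ is equivalent to $H^{-1}D+DH^{-1}=2D$, that is, to
$$DH+HD=2HDH.\tag{13}$$
Since $Z^2-I=2(2HDH-HD-DH)D$, equation (13) is equivalent to $Z^2=I$. It also gives
$$Z=HDH^{-1},\qquad Z^{\mathsf T}=(DH^{\mathsf T})D(DH^{\mathsf T})^{-1}.$$
By the first identity, $Dg=g$ if and only if $Z\xi=\xi$. This proves the correspondence. Part (a) follows from $\mathbf y=\xi w+H\mathbf n$.

The receiver's linear combinations are $q^{\mathsf T}\mathbf y$ with $Dq=q$. By the second identity, $\eta=DH^{\mathsf T}q$ ranges exactly over $\ker(Z^{\mathsf T}-I)$. Finally, $q^{\mathsf T}H\mathbf n=\eta^{\mathsf T}D\mathbf n$, and (13) gives $\eta^{\mathsf T}\xi=q^{\mathsf T}HDHg=q^{\mathsf T}Hg=q^{\mathsf T}\xi$. This proves (b). ∎

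### B. Proof of Lemma 2

Let $v(s)=\frac12\operatorname{arsinh}(\kappa\sin s)$. This function is real analytic and odd, and $v(\pi-s)=v(s)$. Hence $v(s)=\sum_{k\text{ odd}}\phi_k\sin ks$, with geometrically decaying real coefficients.

The odd function $\phi(\zeta)=\sum_k\phi_k\zeta^k$ is analytic near the closed disc, and $\operatorname{Im}\phi(e^{is})=v(s)$. For odd $k$, $\int_0^\pi(\sin ks/\sin s)\,ds=\pi$. So (5) gives $\phi(1)=\theta$. Define
$$a(\zeta^2)=\cos\phi(\zeta),\qquad b(\zeta^2)=\frac{\sin\phi(\zeta)}{\zeta}.$$

*(a)* The identities are immediate, and $b(0)=\phi_1=\frac2\pi\int_0^\pi v(s)\sin s\,ds>0$. By the minimum principle, $\operatorname{Im}\phi>0$ at all points of the closed disc above the real axis. By symmetry, $\sin\phi$ has no nonreal zero in the disc.

The same positivity and the Cauchy–Riemann equations give $\phi'\ge0$ on $(-1,1)$. Thus $\phi$ increases strictly from $-\theta$ to $\theta$ on $[-1,1]$. Since $\theta<\pi$, the only zero of $\sin\phi$ is $\zeta=0$. Hence $b$ has no zero in the closed disc.

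*(b)* Let $h$ be harmonic with boundary values
$$h(e^{2is})=\sinh^2v(s)=\tfrac12\big(\sqrt{1+\kappa^2\sin^2s}-1\big).$$
These values are real analytic, so $h$ extends across the circle.

Take $\zeta=e^{is}$ and $z=\zeta^2$. Then $\chi=-\overline{\sin\phi}/\sin\phi$, which gives the first two identities. The third is $|\cos\phi|^2+|\sin\phi|^2=\cosh2v$. For the fourth,
$$\bar a+\chi a=\frac{\sin(\phi-\bar\phi)}{\sin\phi}=\frac{i\sinh2v}{\sin\phi}=\frac{\kappa(\zeta-\zeta^{-1})}{2\zeta b}=Y.$$

*(c)* We have $h(1)=0$. The Poisson formula and dominated convergence give, as $\rho\uparrow1$,
$$\frac{h(\rho)}{1-\rho}=\frac1\pi\int_0^\pi\frac{(1+\rho)\sinh^2v(s)}{(1-\rho)^2+4\rho\sin^2s}\,ds\longrightarrow\Gamma.$$
Taylor's theorem completes the proof. ∎

### C. Proof of Lemma 5

*Step 1: a special case.* Put $\mathcal E=I\otimes e$ and $\mathcal E'=I\otimes e'$. Suppose that $Z$ is admissible of order $2m$ and that all its $2\times2$ diagonal blocks equal $\operatorname{diag}(1,-1)$. Suppose also that $Z$ fixes a unit vector $u$ with $\|\mathcal E'^{\mathsf T}u\|\le\epsilon\le\frac12$. We claim that
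$$\ell(Z)\ge\Gamma\ln\frac1{2\epsilon\|Z\|}-c_0.\tag{14}$$

In the orthonormal basis $(\mathcal E,\mathcal E')$, write
$$Z=\begin{pmatrix}A&X\\X'&-A'\end{pmatrix}.$$
By (6), $A$ and $A'$ are lower triangular with diagonal $\cos\theta$. From $Z^2=I$ we get $XX'=I-A^2$ and $X'X=I-A'^2$. Each product has trace norm at most $\frac12(\|X\|_F^2+\|X'\|_F^2)$. Therefore
$$4\ell(Z)=\|Z\|_F^2-2m\ge2\Phi(A)+2\Phi(A').$$
By Lemma 4, it suffices to show that $s_{\min}(I-A)$ and $s_{\min}(I-A')$ are at most $2\epsilon\|Z\|$.

For $A$, this follows from $(I-A)\mathcal E^{\mathsf T}u=X\mathcal E'^{\mathsf T}u$ and $\|\mathcal E^{\mathsf T}u\|\ge\frac12$.

For $A'$, note that the range of $I+Z$ has dimension $m$ and contains $u$. Let the columns of $W$ be an orthonormal basis of this range. Then
$$I-A'=\mathcal E'^{\mathsf T}(I+Z)\mathcal E'=(\mathcal E'^{\mathsf T}W)\big(W^{\mathsf T}(I+Z)\mathcal E'\big).$$
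Both factors are square. The first has least singular value at most $\epsilon$, and the second has norm at most $2\|Z\|$. This proves (14).

*Step 2: reduction to the special case.* Let $Z$ and $\xi$ be as in the lemma. The diagonal blocks of $Z$ are $\left(\begin{smallmatrix}1&0\\2\mu_t&-1\end{smallmatrix}\right)$, with $\sum_t\mu_t^2\le L$. At most $L^3$ rounds have $|\mu_t|>1/L$.

In each such round, insert two new coordinates between the forward and the feedback coordinate. Give them diagonal entries $-1$ and $+1$, in that order, and no other nonzero entries. Pad $\xi$ with zeros there.

The result is an admissible matrix $Z'$ of order at least $2m$, with $\ell(Z')=\ell(Z)$. Its diagonal blocks all have $|\mu_t|\le1/L$. It fixes a vector $\xi'$ with
$$\|\xi'-\xi^0\|^2\le2L+(S+R)L^3.$$

Let $V$ be block diagonal with blocks $\left(\begin{smallmatrix}1&0\\\mu_t&1\end{smallmatrix}\right)$, where the $\mu_t$ now belong to $Z'$. Put $Z''=V^{-1}Z'V$. This matrix is admissible, and all its diagonal blocks equal $\operatorname{diag}(1,-1)$. Moreover, $Z''-D$ is the conjugate by $V$ of the strictly block lower triangular part of $Z'$. Since $\|V^{\pm1}\|\le1+1/L$,
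$$\ell(Z'')\le(1+1/L)^4\,\ell(Z)\le\ell(Z)+15,\qquad\|Z''\|=O(\sqrt L).$$

The matrix $Z''$ fixes $V^{-1}\xi'$, and
$$\|V^{-1}\xi'-\xi^0\|\le2\|\xi'-\xi^0\|+\sqrt{SL}=O(L^{3/2}).$$
Recall that $\mathcal E'^{\mathsf T}\xi^0=0$ and $\|\xi^0\|^2\ge m(S+R)$. If $m\ge C_0L^3$ for a sufficiently large constant $C_0$, then (14) applies to $Z''$ with $\epsilon=O(L^{3/2}m^{-1/2})$. This gives the lemma. If $m<C_0L^3$, the lemma follows from $\ell(Z)\ge0$. ∎

### D. Proof of Lemma 6

Put $\rho_t=\sqrt{t/(t+1)}$. Appending the column $\big(-1/\sqrt{t(t+1)}\big)_t$ to $B_1$ produces orthonormal rows, those of a Helmert matrix. Hence $\|B_1\|$, $\|B_2\|$ and $\|\Omega\|$ are at most $1$. By Lemma 3, any fixed function analytic near the closed disc, evaluated at $\Omega^2$, has norm $O(1)$.

*Admissibility.* The matrices $\Omega$ and $\Sigma$ anticommute, and $\Sigma^2=I$. So (11) gives
$$Z_0^2=a(\Omega^2)^2+\Omega^2b(\Omega^2)^2=I.$$
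The matrix $Z_0$ is block lower triangular. The $t$-th diagonal block of $\Omega^2$ is $\rho_t\rho_{N+1-t}I$. Hence the $t$-th diagonal block $Z_{0,t}$ of $Z_0$ is a traceless involution. By (6), it is within $O(\delta_t)$ of $\operatorname{diag}(1,-1)$.

Choose a unit vector $o_t$ with $Z_{0,t}^{\mathsf T}o_t=o_t$ and nonnegative first entry. Its second entry is $O(\delta_t)$. Let $V_t$ be the rotation with first column $o_t$, so that $\|V_t-I\|=O(\delta_t)$. Then $V_t^{\mathsf T}Z_{0,t}V_t$ has first row $(1,0)$ and trace zero. With $V=\bigoplus_tV_t$, the matrix $Z=V^{\mathsf T}Z_0V$ is therefore admissible.

*(a)* In the basis $(I\otimes e,\,I\otimes e')$, the first term of (11) is block diagonal and the second is block off-diagonal. Apply Lemma 3 to $\Omega^2$, and use convexity of the squared norm, Lemma 2(b) and (7). This gives
$$\|Z_0\|_F^2\le\|a(\Omega^2)\|_F^2+\|b(\Omega^2)\|_F^2\le2N+4\sum_th(\rho_t\rho_{N+1-t}).$$
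Now $4\ell(Z)=\|Z_0\|_F^2-2N$ and $\prod_t\rho_t\rho_{N+1-t}=1/(N+1)$. Lemma 2(c) yields
$$\ell(Z)\le\Gamma\ln(N+1)+O\Big(\sum_t\delta_t^2\Big).$$

*(b)* Let $\Omega_0=I\otimes(e'e^{\mathsf T}+ee'^{\mathsf T})$. Row $t$ and column $t$ of $B_1-I$ have squared norm $O(1/t)$. Hence the rows and columns of $\Omega-\Omega_0$ in round $t$ have squared norm $O(\delta_t)$. The same holds for
$$\Omega^2-I=(\Omega-\Omega_0)\Omega+\Omega_0(\Omega-\Omega_0)=\Omega(\Omega-\Omega_0)+(\Omega-\Omega_0)\Omega_0,$$
using the first expression for rows and the second for columns.

By (6), $D=a(1)\Sigma+b(1)\Omega_0$. Dividing $a(z)-a(1)$ and $b(z)-b(1)$ by $z-1$ gives
$$Z_0-D=\sin\theta\,(\Omega-\Omega_0)+(\Omega^2-I)X,$$
where $\|X\|=O(1)$ and $X$ commutes with $\Omega^2$. So $Z_0-D$ has the required row and column bounds. They pass to $Z-D=V^{\mathsf T}(Z_0-D)V+(V^{\mathsf T}DV-D)$.

*(c)* Since $(B_1\mathbf 1)_t=1/\sqrt{t(t+1)}$, we have $\|B_1\mathbf 1\|=\|B_2^{\mathsf T}\mathbf 1\|\le1$. Therefore $\Omega\xi^0$ and $\Omega^{\mathsf T}\xi^0$ have norm $O(1)$. Also $\Sigma\xi^0=\xi^0$ and $a(0)=1$. So (11) shows that $(Z_0-I)\xi^0$ and $(Z_0^{\mathsf T}-I)\xi^0$ have norm $O(1)$. The claim follows because $\|Z_0\|=O(1)$ and $\|V\xi^0-\xi^0\|^2=O(\sum_t\delta_t^2)=O(1)$. ∎

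### E. Proof of Theorem 3

Regard $1/J_1$ as a smooth function $d(\cdot)$ of the power profile. At the constant profile, denote its value by $d$ and put $\lambda_t=-\partial d/\partial S_t$.

Write the optimal linear scheme in terms of $w$ and the noises, and let $\xi_t$ be the coefficient of $w$ in $x_t$. The coefficient of $w$ in the error $w-\hat w$ is $\mathsf E[w(w-\hat w)]=d$.

Run this same scheme on a message of variance $1+s$. The powers become $S+s\xi_t^2$, and the MSE becomes $d+sd^2$. Theorem 1, after rescaling the message, gives
$$d+sd^2\ge(1+s)\,d(S+s\xi_1^2,\dots,S+s\xi_N^2)$$
for $s$ near $0$, with equality at $s=0$. Differentiating yields
$$d^2+\sum_t\lambda_t\xi_t^2=d.\tag{15}$$

By (2), $\lambda_1=d/(S+\omega_1)$. Also $\omega_1>1$, because $\beta>0$ and $N\ge2$. We can therefore choose $\tau>\tau'>\sqrt{1+S}$ and $\varepsilon>0$ with
$$\lambda_1\tau^2+\varepsilon\sum_t\lambda_t<d.\tag{16}$$

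For large $M$, let $\mathcal A$ be the event $\{M\le w\le M+1\}$. Put $p=\Pr(\mathcal A)=e^{-M^2/2+O(M)}$ and $\mu=pM^2$. Start from the optimal linear scheme for the profile
$$S_t'=S-\mu\big(\tau^2\mathbf 1_{\{t=1\}}-\xi_t^2+\varepsilon\big),$$
and modify it in two ways.

- On $\mathcal A$, the transmitter sends $x_1=\tau M$ and then zeros.
- Whenever $y_1>\tau'M$, the receiver outputs $M$ in place of the linear estimate.

The coefficients of the linear scheme depend continuously on the profile. So, as $M\to\infty$, the event $\mathcal A$ contributes $\mu(\xi_t^2+o(1))$ to the power of the unmodified scheme in round $t$, and $\mu(d^2+o(1))$ to its MSE. The modified scheme thus has power $S-\mu\varepsilon+o(\mu)\le S$ in every round.

We bound its MSE in three parts.

1. On $\mathcal A$, the error is at most $1$ unless $n_1\le-(\tau-\tau')M$. That event has probability at most $e^{-(\tau-\tau')^2M^2/2}$, and the error has conditional fourth moment $O(M^4)$. The contribution is $O(p)=o(\mu)$.
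2. Off $\mathcal A$, the output $y_1$ agrees with that of the linear scheme, which is jointly Gaussian with $w$ and has variance $1+S_1'$. The event $y_1>\tau'M$ therefore contributes at most $O(M^2)\,e^{-\tau'^2M^2/(2(1+S_1'))}$. This is $o(p)$, because $\tau'^2>1+S$.
3. Everywhere else the error equals that of the linear scheme. This contributes at most $d(S_1',\dots,S_N')-\mu(d^2+o(1))$.

Expanding $d(S_1',\dots,S_N')$ to first order and using (15), we obtain
$$\mathrm{MSE}\le d+\mu\Big(\lambda_1\tau^2+\varepsilon\sum_t\lambda_t-d+o(1)\Big).$$
By (16), this is less than $d$ for large $M$. ∎
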